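# BEYOND A SINGLE TRAJECTORY: HOW MANY MERGES DOES TASK CONFLUENCE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOGIC trains one copy of a model on each of $K$ tasks for $T$ steps and then averages the copies. A single trajectory with nonnegative task weights is known to miss this average at second order in the step size $\eta$. We study how far this separation extends when the copies take $T\ge2$ plain gradient steps. A competitor may fork freely, take any number of steps along signed combinations of the task gradients at its current point, and perform $j$ *merges*, each a convex combination of two points. LOGIC's average takes $K-1$ merges, and we show that in the worst case all of them are needed.

For every $T\ge 2$ and $\eta\le1/\beta$, we construct one finite-dimensional family of $\beta$-smooth convex quadratics with a common minimizer. On it, every competitor whose steps do not overshoot misses the equally weighted average by $\Omega\big(\min\{1,(\eta\beta T)^2\}\,(K-1-j)/K\big)$ in relative maximum norm, even if it knows the tasks. This is tight up to a constant factor. For short windows and competitors of bounded total step length, we prove a Euclidean bound with a sharp constant. Finally, we give smooth nonconvex tasks on which one average of $K$ copies, followed by gradient descent, drives every loss to zero. With one average of $N\le K$ copies, and steps of any size and sign, the infimum of the mean loss is exactly $\frac12(1-N/K)$.

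## 1 INTRODUCTION

Multi-task learning (MTL) fits one set of shared parameters to several objectives (Caruana, 1997). Most multi-task optimizers follow one trajectory and differ in how they weight the task gradients along it (Sener & Koltun, 2018; Yu et al., 2020). LOGIC (Anonymous, 2027) gives each task its own copy of the parameters and periodically returns to the weighted centroid of the copies.

The theoretical case for this design is an unreachability result. Over one window the centroid acquires a second-order term $D$, the covariance between task Hessians and task gradients. Proposition 4 of the LOGIC paper shows, under linear-independence hypotheses, that no single trajectory with nonnegative weights reproduces it.

That paper notes three limits of the result. Signed weights are not covered. The expansion describes short windows, and its own measurements show that training leaves this regime. It also makes no claim that the extra reach lowers any loss. A fourth question lies between one trajectory and $K$: could a little forking and averaging recover the whole update? We address all four by counting merges. Our contributions are:

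- **Signed weights: a sharp second-order law.** For smooth tasks with linearly independent gradients and Hessian–gradient products, matching the centroid to second order takes exactly $K-1$ merges. With equal weights and orthonormal such vectors, $j$ merges leave a fraction $1-j/(K-1)$ of $\|D\|^2$ unmatched (Proposition 1).
- **Windows of any length: one instance against unlimited computation.** On fixed convex quadratic tasks, $K-1$ merges are needed however many non-overshooting steps are taken. With equal weights, the best worst-case error for each $j$ is determined up to a constant factor (Proposition 2).
- **From reachability to loss.** On a smooth nonconvex matrix model, no single trajectory improves the initial mean loss, while LOGIC with small steps and long windows converges to the common minimizer (Proposition 3).

## 2 Related Work

**Single-Trajectory Multi-Task Optimization.** Loss weighting and gradient manipulation choose a direction in the span of the current task gradients. Some of these methods leave the nonnegative cone; Hu et al. (2026) give an example for IMTL-G. Our lower bounds range over real coefficients, so they do not depend on the rule that selects them.

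**Multi-Trajectory and Federated Optimization.** Second-order expansions of averaged local training appear in Nichol et al. (2018), Dandi et al. (2022) and Lim et al. (2025), and for task arithmetic in Crisostomi (2026). Charles & Konečný (2021) describe local updates on quadratics through polynomials in the Hessians. Charles & Rush (2022) show that the averaged update need not be a gradient field. These works describe the averaged update. The closest lower bound we know on imitating it is Proposition 4 of Anonymous (2027), which concerns zero merges and nonnegative weights.

**Related Proof Ideas.** The rank count in Proposition 1 parallels the lower bound on the number of nodes of a degree-two cubature rule (Stroud, 1960). The vertex count in Proposition 2 is the one behind the Shapley–Folkman lemma (Starr, 1969). Bakaev et al. (2025) prove a linear lower bound of similar flavor for computing a maximum with input-convex networks. Proposition 3 uses a smoothed version of the eigenvalue rectifier of Huang & Van Gool (2017). It also uses the familiar fact that averaging raises rank, which Yuan et al. (2021) treat as an obstacle and Huh et al. (2024) exploit.

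## 3 The Proposed Merge Model

**The Target.** Fix $K\ge2$ losses $\mathcal L_k$, an anchor $\theta$, a window $T\ge2$, and weights $c_1\ge\dots\ge c_K>0$ summing to one. Let $\theta_k(T)$ be the result of $T$ gradient steps of size $\eta$ on $\mathcal L_k$ from $\theta$. The LOGIC centroid is
$$\bar\theta(T)=\sum_k c_k\,\theta_k(T).$$

**Steps and Merges.** A *program* is a finite sequence of points starting at $x_0=\theta$. Each later point $x_i$ is obtained from earlier points $x_a,x_b$ in one of two ways:
$$\text{step:}\quad x_i=x_a-\sum_k w_{ik}\nabla\mathcal L_k(x_a),\qquad w_i\in\mathbb R^K,$$
$$\text{merge:}\quad x_i=\alpha_i x_a+(1-\alpha_i)x_b,\qquad 0<\alpha_i<1.$$
The last point is the output. Points may be reused, so forking is free. A program without merges is a single trajectory, and an average of $N$ copies costs $N-1$ merges.

On a fixed instance, every run of an adaptive or randomized method built from these operations is a program. A lower bound over programs therefore covers such methods, including those that know the losses in advance.

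**Paths and Length.** Trace the output back to $x_0$, choosing at each merge the first parent with probability $\alpha_i$ and the second otherwise. This gives a random *path* $\pi$. We write $i\in\pi$ for the steps on it. The *length* of the program is $\ell=\max_\pi\sum_{i\in\pi}\|w_i\|_1$.

**Overshooting.** For quadratic tasks with Hessians $H_k$, a step is *non-overshooting* if $\sum_k w_{ik}H_k\preceq I$. This extends the usual condition $\eta\le1/\beta$ to signed weights. It holds whenever $\|H_k\|\le\beta$ for all $k$ and $\|w_i\|_1\le1/\beta$, and it does not limit the number of steps or the length.

*The proofs rest on two facts: a program with $j$ merges has at most $2^j$ paths, and any vector accumulated additively along those paths varies in at most $j$ dimensions.*

## 4 Separations

Table 1 lists the results. Full statements and proofs are in Appendix A.1.

Table 1: **Lower bounds on imitating LOGIC.** Our three results allow signed weights and any number of steps.

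| Result | Tasks | Restriction on competitor | Conclusion |
|---|---|---|---|
| Anonymous (2027), Prop. 4 | smooth, nondegenerate, $\eta\to0$ | nonnegative weights, no merge | no second-order match |
| Proposition 1 | smooth, nondegenerate, $\eta\to0$ | length $O(\eta)$ | $K-1$ merges, sharp constant |
| Proposition 2 | one convex quadratic instance | no overshooting | $K-1$ merges, any window |
| Proposition 3 | one smooth nonconvex instance | none | zero loss needs $K$ paths |

### 4.1 A Three-Dimensional Example

Let $\mathcal L_k(x)=\frac12x^\top H_kx$ with $H_1=\mathrm{diag}(1,2,3)$ and $H_2=\mathrm{diag}(3,2,1)$, and let $\theta=(1,1,1)$. A non-overshooting step multiplies the three coordinates by $a$, $(a+b)/2$ and $b$ for some $a,b\ge0$. Every single trajectory of such steps therefore stays in the cone
$$\{x\ge0:\ x_2^2\ge x_1x_3\}.$$
With $\eta=1/3$, $T=2$ and equal weights, the centroid is $(2/9,\,1/9,\,2/9)$. Points of the cone satisfy $x_2\ge\min\{x_1,x_3\}$, so each misses the centroid by at least $1/18$ in some coordinate.

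### 4.2 Many Tasks and Many Merges

Proposition 2 extends this example to every $K$ and $j$. Take equal weights and curvatures in $[0,\beta]$. The best worst-case error of $j\le K-2$ merges on diagonal quadratics lies between
$$\frac{\Gamma}{2}\cdot\frac{K-1-j}{K}\qquad\text{and}\qquad\Gamma\cdot\frac{K-j}{K},$$
where $\Gamma=\Theta(\min\{1,(\eta\beta T)^2\})$. The upper bound comes from giving $j$ tasks their own copies and treating all the others with one aggregated step. No amount of further computation improves on that by more than a factor of four.

### 4.3 A Separation in Loss

In Proposition 3 the parameter is a symmetric matrix, and the model sets its negative eigenvalues to zero. Task $k$ asks that column $k$ of the result equal $e_k$. Each task can be solved at rank one, but solving all of them takes rank $K$. No gradient step increases the number of positive eigenvalues. Averaging copies whose leading eigenvectors have turned in different directions can increase it.

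### 4.4 Ablation of the Assumptions

Two restrictions of the model are necessary. If merges may extrapolate, one merge matches the centroid to second order (Remark 1). If steps may overshoot, a single trajectory reaches the centroid exactly on the instance of Proposition 2 (Remark 2).

## 5 Discussion

The separation between LOGIC and gradient aggregation survives signed weights and long windows, and on suitable tasks it is a separation in loss. It also has intermediate levels, indexed by the number of merges. At second order, memory is not the limiting resource: two copies suffice if they are merged $K-1$ times.

Two questions remain open. The dimension in Proposition 2 comes from a compactness argument, and we have no explicit bound on it. The matrix model of Proposition 3 forces $K$ paths, which implies only $\log_2K$ merges. Our loss separation with $K-1$ merges (Corollary 2.1) uses an artificial construction and bounded steps.

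# A Appendix

## A.1 Theoretical Analysis

**Purpose and roadmap.** Section A.1.1 proves the two facts about paths. Sections A.1.2–A.1.4 apply them to short windows, arbitrary windows, and the loss. These three sections can be read independently.

**Published results used.**

- **(F1)** If finite concave functions on an open convex set converge to finite limits on a dense subset, they converge locally uniformly to a finite concave, and hence continuous, function (Rockafellar, 1970, Theorem 10.8).
- **(F2)** The directions of the line segments in the boundary of a convex body in $\mathbb R^K$ form a null subset of the unit sphere (Ewald et al., 1970).
- **(F3)** For $\sigma\in C^1(\mathbb R)$, the derivative of $X\mapsto\sigma(X)$ at a symmetric matrix acts entrywise in an eigenbasis of $X$. It multiplies entry $(p,q)$ by $(\sigma(\lambda_p)-\sigma(\lambda_q))/(\lambda_p-\lambda_q)$, read as $\sigma'(\lambda_p)$ when $\lambda_p=\lambda_q$ (Bhatia, 1997, Theorem V.3.3).

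### A.1.1 What $j$ merges can vary

**Lemma 1 (path sums).** *A program with at most $j$ merges has at most $2^j$ paths. If a vector $\gamma_i$ is assigned to each step, the sums $\sum_{i\in\pi}\gamma_i$ lie in one translate of a subspace $U$ with $\dim U\le j$.*

**Proof.** A step has as many paths as its parent. A merge at most doubles the largest path count so far. This proves the first claim.

Let $s_i$ be the sum along the path from $x_i$ that always takes the first parent. Let $U$ be spanned by the differences $s_a-s_b$, one for each merge with parents $x_a,x_b$. We show by induction that all path sums from $x_i$ lie in $s_i+U$. A step adds $\gamma_i$ to every sum. At a merge, $s_i=s_a$ and $s_b+U=s_a+U$. □

### A.1.2 Short windows

Write $g_k=\nabla\mathcal L_k(\theta)$ and $H_k=\nabla^2\mathcal L_k(\theta)$. Assume that, on a ball around $\theta$, the gradients are bounded by $G$ and the Hessians are bounded by $\beta$ and $L$-Lipschitz. Let $s_{\min}$ be the smallest singular value of the matrix whose $K+K^2$ columns are the $g_k$ and the $H_kg_l$, taken to be zero if the columns are dependent.

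**Proposition 1 (second-order law).** *Fix $\Lambda\ge2KT$ and $0\le j\le K-1$. Consider programs of length at most $\Lambda\eta$ as $\eta\to0$.*

*(a) Uniformly over such programs with at most $j$ merges, the output $x$ satisfies*
$$\|x-\bar\theta(T)\|\ \ge\ s_{\min}\,c_K\sqrt{K-1-j}\,\binom T2\eta^2-O(\eta^3).$$

*(b) Some such program with $K-1$ merges, holding two points at a time, has error $O(\eta^3)$. If the weights are equal and the columns are orthonormal, the bound in (a) is attained up to $O(\eta^3)$ for every $j$.*

**Proof.** *Expansion.* Attach a pair $(W,M)\in\mathbb R^K\times\mathbb R^{K\times K}$ to each point. It is $(0,0)$ at $x_0$. A step with coefficients $w$ replaces it by $(W+w,\ M+wW^\top)$, and a merge takes the corresponding convex combination. Put $g_W=\sum_kW_kg_k$. We claim that a point $x$ whose paths have length at most $\ell$ satisfies
$$\|x-\theta\|\le G\ell,\qquad\|x-\theta+g_W\|\le\tfrac12\beta G\ell^2,$$
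$$\Big\|x-\theta+g_W-\sum_{k,l}M_{kl}H_kg_l\Big\|\le\tfrac16G(\beta^2+LG)\ell^3.\tag{1}$$
The first bound keeps the points in the ball for small $\eta$. Merges preserve all three bounds by convexity. At a point satisfying them,
$$\|\nabla\mathcal L_k(x)-g_k\|\le\beta G\ell,\qquad\|\nabla\mathcal L_k(x)-g_k+H_kg_W\|\le\tfrac12G(\beta^2+LG)\ell^2.$$
Hence a step preserves them with $\ell+\|w\|_1$ in place of $\ell$, which proves the claim. The centroid has length $\eta T$, and its pair is
$$W^*=\eta Tc,\qquad M^*=\tbinom T2\eta^2\,\mathrm{diag}(c).$$

*(a)* Assume $d=K-1-j\ge1$. A step acts affinely on $(W,M)$, so the pair of the output is the expectation of the pairs $(W_\pi,M_\pi)$ of its paths. Along one path,
$$W_\pi=\sum_{i\in\pi}w_i,\qquad M_\pi+M_\pi^\top=W_\pi W_\pi^\top-\sum_{i\in\pi}w_iw_i^\top.$$
Apply Lemma 1 with $\gamma_i=w_i$, and choose orthonormal $y_1,\dots,y_d$ orthogonal to $U$ and to $c$. Each $\langle y_p,W_\pi\rangle$ is independent of $\pi$, so
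$$2\,y_p^\top My_p\le\langle y_p,W\rangle^2=\langle y_p,W-W^*\rangle^2.$$
Set $\Delta^2=\|W-W^*\|^2+\|M-M^*\|_F^2$ and $b=c_K\sqrt d\,\binom T2\eta^2$. Summing over $p$ gives
$$\sqrt d\,b\le\sum_py_p^\top M^*y_p\le\sqrt d\,\Delta+\tfrac12\Delta^2.$$
Thus $\Delta\ge b-b^2/2$. By (1), the error is at least $s_{\min}\Delta-O(\eta^3)$.

*(b)* The matrix $\mathrm{diag}(c)-cc^\top$ is positive semidefinite of rank $K-1$. Write it as $\sum_{p<K}z_pz_p^\top$ with orthogonal $z_p$, and put $u_p=\binom T2^{1/2}\eta z_p$.

First take $T$ steps with coefficients $\eta c$, which gives the pair $(W^*,\binom T2\eta^2cc^\top)$. Then, for $p=1,\dots,j$, fork into two copies. One takes two steps with coefficients $u_p$, the other takes two with $-u_p$, and they are averaged equally. This leaves $W$ unchanged and adds $u_pu_p^\top$ to $M$. At the end,
$$M^*-M=\tbinom T2\eta^2\sum_{p>j}z_pz_p^\top.$$
This vanishes for $j=K-1$. For equal weights $\|z_p\|^2=1/K$, so its Frobenius norm is $\binom T2\eta^2\sqrt{K-1-j}/K$. Finally, $z_pz_p^\top\preceq\mathrm{diag}(c)$ gives $\|z_p\|_1\le1$, so the length is at most $2KT\eta$. □

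**Reading.** The proof shows that $(W,M)=(W^*,M^*)$ is impossible with fewer than $K-1$ merges. These are the matching conditions in Proposition 4 of the LOGIC paper, so that proposition holds for signed weights under its own hypotheses.

Orthonormal columns occur for $\mathcal L_k(x)=x_k+\sum_lx_lx_{kl}$ on $\mathbb R^{K+K^2}$ at $\theta=0$. Since $D=\sum_{k,l}(\mathrm{diag}(c)-cc^\top)_{kl}H_kg_l$, the optimal error for equal weights is then
$$\sqrt{1-\tfrac{j}{K-1}}\ \tbinom T2\eta^2\|D\|+O(\eta^3).$$

**Remark 1 (extrapolation).** Let $y$ be the point reached after the $T$ initial steps in (b). Continue with coefficients $u_1,-u_1,\dots,u_{K-1},-u_{K-1}$ to a point $y'$. Each pair of steps subtracts $u_pu_p^\top$ from $M$, so $2y-y'=\bar\theta(T)+O(\eta^3)$.

### A.1.3 Windows of any length

**Setup and notation.** Fix $0\le\mu<\beta\le1/\eta$. Let $\phi(t)=(1-\eta t)^T$, and let $\chi$ be the affine function that agrees with $\phi$ at $\mu$ and $\beta$. Put
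$$\Gamma=\max_{t\in[\mu,\beta]}\big(\chi(t)-\phi(t)\big),\qquad r_j=\sum_{k>j}c_k.$$
Since $\phi$ is strictly convex on this interval, $\Gamma$ is positive and is attained at an interior point $t_0$.

Let $\mathcal Q=[\mu,\beta]^K$, and let $\mathcal G_m$ be its uniform grid with $2^m+1$ points per side. These grids are nested. The instance $\mathcal I_m$ has one coordinate $x_h$ for each $h\in\mathcal G_m$, anchor $\theta=\mathbf 1$, and losses
$$\mathcal L_k(x)=\tfrac12\sum_{h\in\mathcal G_m}h_k\,x_h^2.$$
All Hessians have spectrum in $[\mu,\beta]$, and all tasks are minimized at the origin.

**Proposition 2 (every merge is needed).** *Let $0<\varepsilon<1$.*

*(a) For all sufficiently large $m$ and every $0\le j\le K-2$, each non-overshooting program on $\mathcal I_m$ with at most $j$ merges has output $x$ with*
$$\|x-\bar\theta(T)\|_\infty\ \ge\ \tfrac12(1-\varepsilon)\,\Gamma\,r_{j+1}.$$

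*(b) Let $\mu=0$ and $0\le j\le K-2$. Take any losses $\frac12x^\top H_kx$ with $H_k$ diagonal and $0\preceq H_k\preceq\beta I$, and let $\theta=\mathbf 1$. Some non-overshooting program with $j$ merges has maximum-norm error at most $\Gamma r_j$. If $j\ge1$, another has error at most $\frac12r_{j-1}+\varepsilon$.*

*(c) Let $\mu=0$ and $\omega=\eta\beta T$. Then $\min\{1,\omega^2\}/22\le\Gamma\le\min\{1,\omega^2/8\}$, and $\Gamma\to1$ as $\omega\to\infty$.*

On $\mathcal I_m$, coordinate $h$ of the centroid and of a program's output are, respectively,
$$F(h)=\sum_kc_k\phi(h_k),\qquad P(h)=\mathbb E_\pi\prod_{i\in\pi}\big(1-\langle w_i,h\rangle\big).$$
Both formulas make sense on all of $\mathcal Q$. The grid contains the vertices of $\mathcal Q$, so each factor of a non-overshooting program is nonnegative on $\mathcal Q$. Being a nonzero affine function, it is positive in the interior.

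Lemma 2 finds a segment on which $P$ cannot follow $F$. That segment may avoid the grid, and $P$ has unbounded degree, so $P$ could dip between grid points. Lemmas 3 and 4 rule out this way of escaping the bound.

**Lemma 2 (a segment on which $P$ stays low).** *Consider a non-overshooting program with at most $j$ merges, and let $z\in\operatorname{int}\mathcal Q$. There is $h\in\mathcal Q$ such that $P\le P(z)$ on the segment $[z,h]$ and*
$$F(h)\ge\chi(\langle c,z\rangle)-\Gamma(1-r_{j+1}).\tag{2}$$

**Proof.** Set $\gamma_i=-w_i/(1-\langle w_i,z\rangle)$. For $x\in\mathcal Q$, the inequality $1+t\le e^t$ gives
$$0\le1-\langle w_i,x\rangle\le\big(1-\langle w_i,z\rangle\big)\,e^{\langle\gamma_i,x-z\rangle}.$$
By Lemma 1, the path sums of the $\gamma_i$ lie in a set $\gamma+U$ with $\dim U\le j$. Multiplying along each path and averaging,
$$P(x)\le P(z)\,e^{\langle\gamma,x-z\rangle}\qquad\text{for }x\in\mathcal Q\text{ with }x-z\perp U.$$
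Consider the polytope of points $x\in\mathcal Q$ with $x-z$ orthogonal to both $U$ and $c$. It contains $z$. Let $h$ be a vertex minimizing $\langle\gamma,\cdot\rangle$. Then $\langle\gamma,h-z\rangle\le0$, so $P\le P(z)$ on $[z,h]$.

The polytope is cut from the cube by at most $j+1$ equations. Hence at most $j+1$ coordinates of $h$ lie strictly between $\mu$ and $\beta$. These carry total weight at most $1-r_{j+1}$ and satisfy $\phi(h_k)\ge\chi(h_k)-\Gamma$. The other coordinates satisfy $\phi(h_k)=\chi(h_k)$. Since $\chi$ is affine and $\langle c,h\rangle=\langle c,z\rangle$, inequality (2) follows. □

**Lemma 3 (dips are confined to convex boundaries).** *Suppose that, for infinitely many $m$, a non-overshooting program with at most $j$ merges has a polynomial $P_m$ with $|P_m-F|\le\delta$ on $\mathcal G_m$. Then there are a subsequence and finitely many compact convex sets $\Omega_\pi$ such that*
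$$\liminf_m P_m(x_m)\ge F(x)-\delta$$
*whenever $x_m\to x$ in $\mathcal Q$ and $x\notin\bigcup_\pi\partial\Omega_\pi$. Boundaries are taken in $\mathbb R^K$.*

**Proof.** Write $P_m=\sum_{\pi=1}^{2^j}f_{m,\pi}$, with one term for each path and the remaining terms identically zero. Each term is nonnegative and log-concave on $\mathcal Q$, and is at most $1+\delta$ on $\mathcal G_m$. Let $\mathcal G=\bigcup_m\mathcal G_m$. By a diagonal argument, pass to a subsequence along which $f_{m,\pi}(p)$ converges to a limit $f_\pi(p)$ for every $p\in\mathcal G$ and every $\pi$.

Let $\Omega_\pi$ be the closed convex hull of $\{p\in\mathcal G:f_\pi(p)>0\}$. Every point of $\operatorname{int}\Omega_\pi$ is a finite convex combination of such points. Log-concavity therefore gives $f_\pi>0$ on $\mathcal G\cap\operatorname{int}\Omega_\pi$. Apply (F1) to $\log f_{m,\pi}$, which is finite on $\operatorname{int}\Omega_\pi$ for large $m$. It shows that $f_{m,\pi}$ converges locally uniformly there to a continuous extension of $f_\pi$.

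Now let $x$ avoid all the boundaries, and let $S=\{\pi:x\in\operatorname{int}\Omega_\pi\}$. For $\pi\notin S$, the point $x$ lies outside the closed set $\Omega_\pi$, so $f_\pi(p)=0$ at all $p\in\mathcal G$ near $x$. At such $p$ we get $\sum_{\pi\in S}f_\pi(p)\ge F(p)-\delta$. By continuity this also holds at $x$. Discarding the nonnegative terms outside $S$,
$$\liminf_mP_m(x_m)\ge\sum_{\pi\in S}f_\pi(x)\ge F(x)-\delta.\qquad\square$$

**Lemma 4 (lines through a generic point).** *Let $\Omega\subset\mathbb R^K$ be compact and convex. For almost every $z$, every line through $z$ meets $\partial\Omega$ in at most two points.*

**Proof.** If $\Omega$ has empty interior, take $z$ outside a hyperplane containing it.

Otherwise, a line that meets $\partial\Omega$ in three points misses the interior and contains a boundary segment. Let $B$ be the union of all such lines. It is measurable, because the lines containing a boundary segment of length at least $1/i$ have closed union for each $i$. Since $B$ misses the interior and $\partial\Omega$ is null, it remains to show that $B\setminus\Omega$ is null.

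Countably many open half-spaces disjoint from $\Omega$ cover its complement. By Fubini's theorem, it suffices to show that $B$ is null within each hyperplane disjoint from $\Omega$. Choose coordinates in which this hyperplane is $\{x_K=0\}$ and $\Omega\subset\{x_K>0\}$. The map
$$\Psi(x',x_K)=(x'/x_K,\ 1/x_K)$$
is a homeomorphism of this half-space that sends segments to segments. So $\Psi(\Omega)$ is a convex body. A boundary segment of $\Omega$ on a line through $(z',0)$ is sent to a boundary segment of $\Psi(\Omega)$ with direction $(z',1)$. By (F2), the set of such $z'$ is null. □

**Proof of Proposition 2.** *(a)* There are finitely many values of $j$, so fix one. Put $\delta=\frac12(1-\varepsilon)\Gamma r_{j+1}$ and suppose that error at most $\delta$ is attainable for infinitely many $m$. Take the subsequence and the sets $\Omega_\pi$ of Lemma 3. Consider the inequality
$$\chi(\langle c,z\rangle)-\Gamma(1-r_{j+1})>F(z)+2\delta.\tag{3}$$
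At $z=t_0\mathbf 1$ it reads $\Gamma r_{j+1}>2\delta$, so it holds on a neighborhood of that point. Choose $z\in\operatorname{int}\mathcal Q$ that satisfies (3) and the conclusion of Lemma 4 for every $\Omega_\pi$.

Take interior grid points $z_m\in\mathcal G_m$ with $z_m\to z$. Apply Lemma 2 to $P_m$ at $z_m$ to obtain $h_m$, and pass to a subsequence with $h_m\to h$. By (2) and (3), $F(h)>F(z)+2\delta$. In particular $h\ne z$.

The segment $[z,h]$ meets $\bigcup_\pi\partial\Omega_\pi$ in finitely many points. So for some $s\in(0,1)$, the point $x=z+s(h-z)$ avoids these boundaries and satisfies $F(x)>F(z)+2\delta$. With $x_m=z_m+s(h_m-z_m)$, Lemmas 3 and 2 give
$$F(x)-\delta\le\liminf_mP_m(x_m)\le\liminf_mP_m(z_m)\le F(z)+\delta,$$
a contradiction.

*(b)* Write $\chi(t)=1-at$, where $0<a\le1/\beta$. Run the LOGIC copies of tasks $1,\dots,j$. Let one more copy take a single step with coefficients $ac_k/r_j$ for $k>j$ and zero otherwise. Average with weights $c_1,\dots,c_j,r_j$. In a coordinate with curvatures $h$, the error is $\sum_{k>j}c_k(\chi(h_k)-\phi(h_k))\in[0,\Gamma r_j]$.

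For the second program, run the copies of tasks $1,\dots,j-1$ with their own weights. Give weight $r_{j-1}/2$ to the anchor. Give the same weight to a copy that takes many steps of size $1/\beta$ on the mean of the remaining losses. In a coordinate where all remaining curvatures vanish, the error is zero. In any other coordinate the last copy tends to zero, so the program replaces a number in $[0,r_{j-1}]$ by one arbitrarily close to $r_{j-1}/2$.

*(c)* The upper bound follows from $0\le\phi\le1$ and $\phi''\le\eta^2T^2$. Let $b=\min\{\beta,1/(\eta T)\}$. On $[0,b]$ we have $\phi''\ge\eta^2T^2(1-1/T)^{T-1}\ge\eta^2T^2/e$. Hence
$$\Gamma\ge\tfrac12\big(\phi(0)+\phi(b)\big)-\phi(b/2)\ge\frac{(\eta Tb)^2}{8e}.$$
For $\omega\ge1$, evaluating at $t=\beta/\sqrt\omega$ gives $\Gamma\ge1-\omega^{-1/2}-e^{-\sqrt\omega}$. □

**Corollary 2.1 (a loss gap).** *For every $0<\beta\le1/\eta$ there are $C^\infty$ tasks on which every loss is at most $-1$ at $\bar\theta(T)$, while every program with at most $K-2$ merges and all $\|w_i\|_1\le1/\beta$ has nonnegative losses.*

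**Proof.** By Proposition 2(a), all points of all such programs on a suitable $\mathcal I_m$ avoid a fixed open ball around $\bar\theta(T)$. Subtract from each loss a sufficiently tall smooth bump supported inside this ball. By induction on their points, these programs are unchanged. So are the LOGIC copies, since each is such a program. □

**Reading.** The instance is chosen before the competitor and does not depend on its number of steps. Taking $\mu$ near $\beta$ shows that $K-1$ merges remain necessary at every condition number above one. For equal weights and $\mu=0$, as $\eta\beta T\to\infty$ the optimal worst-case error lies within $1/(2K)+o(1)$ of $\frac12(1-j/K)$. So the constant $\frac12$ in (a) cannot be improved.

The maximum-norm error equals the operator-norm distance between the two linear update maps. The same bound cannot hold for relative Euclidean error. Indeed, by Maurey's sampling argument, averaging $j+1$ copies drawn independently from $c$ gives mean squared error at most $\|\theta\|^2/(j+1)$.

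**Remark 2 (overshooting).** Choose $w$ so that the numbers $t_h=\langle w,h\rangle$ are distinct for $h\in\mathcal G_m\cup\{0\}$. Let $q$ be the polynomial of least degree with $q(t_h)=F(h)$ for all these $h$. For large $A$, the polynomial $q(t)+A\prod_h(t-t_h)$ has only real roots $\rho_i$. It equals $1$ at zero, so it is $\prod_i(1-t/\rho_i)$. The single trajectory with coefficients $w/\rho_i$ then ends exactly at $\bar\theta(T)$.

### A.1.4 When averaging lowers the loss

**Setup and notation.** The parameter $X$ is a symmetric $K\times K$ matrix, with the Frobenius inner product. Let $\sigma$ be a smooth function that vanishes on $(-\infty,0]$, is the identity on $[1/(4K),2]$, and is constant on $[3,\infty)$. Define
$$\mathcal L_k(X)=\tfrac12\|\sigma(X)e_k-e_k\|^2,\qquad\bar{\mathcal L}(X)=\frac1K\sum_k\mathcal L_k(X)=\frac{\|\sigma(X)-I\|_F^2}{2K}.$$
The anchor is $\theta=\mathbf 1\mathbf 1^\top/K$, and every loss vanishes at $I$.

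These losses have bounded derivatives of every order. To see this, write $\sigma(X)=\int\psi(\xi)\,(e^{i\xi X}-I)/(i\xi)\,d\xi$, where $\psi$ is the Fourier transform of $\sigma'$ and decays rapidly. The $p$-th derivative of $X\mapsto e^{i\xi X}$ has norm at most $|\xi|^p$, and $\sigma$ is bounded.

**Proposition 3 (the best loss with $N$ paths).**

*(a) For $1\le N\le K$, the infimum of $\bar{\mathcal L}$ over outputs of programs with at most $N$ paths and arbitrary real step coefficients is $\frac12(1-N/K)$.*

*(b) Let $\tau$ be sufficiently large, let $T$ be sufficiently large given $\tau$, and put $\eta=\tau/T$. Repeatedly replacing $\theta$ by the equally weighted centroid $\bar\theta(T)$ converges linearly to $I$. So does gradient descent on $\bar{\mathcal L}$ with step $\eta$, started from the first centroid.*

**Proof.** Put $\varrho=\sigma(X)e_k-e_k$ and $G_k=\frac12(\varrho e_k^\top+e_k\varrho^\top)$. Then $\nabla\mathcal L_k(X)$ is obtained from $G_k$ by the entrywise multiplication in (F3).

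*Lower bound in (a).* Let $n_+(X)$ be the number of positive eigenvalues of $X$, and let $V$ be the span of its eigenvectors with nonpositive eigenvalues. The multiplier in (F3) is zero when both eigenvalues are nonpositive. Hence $y^\top\nabla\mathcal L_k(X)\,y=0$ for all $y\in V$. After any step, the quadratic form of the new matrix is still nonpositive on $V$, so $n_+$ does not increase.

A merge of $X$ and $Y$ is nonpositive on the intersection of their two subspaces, so it has at most $n_+(X)+n_+(Y)$ positive eigenvalues. Since $n_+(\theta)=1$, induction bounds $n_+$ by the number of paths. Thus $\sigma(X)$ has rank at most $N$, and $\|\sigma(X)-I\|_F^2\ge K-N$.

*The task trajectories.* Let $X=vv^\top$ with $\|v\|=1$, and put $a=\langle v,e_k\rangle$. Then $\varrho=av-e_k$ is orthogonal to $v$. The multipliers equal one, except on the block $v^\perp\times v^\perp$, where they vanish. Therefore
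$$\nabla\mathcal L_k(vv^\top)=\tfrac a2(\varrho v^\top+v\varrho^\top).$$
So the gradient flow from $\theta$ is $v(t)v(t)^\top$, where $\dot v=\frac a2(e_k-av)$. This equation preserves $\|v\|=1$ and gives $\dot a=\frac a2(1-a^2)$ with $a(0)=K^{-1/2}$. Hence the flow tends to $e_ke_k^\top$. Euler's method converges on bounded time intervals, so $\theta_k(T)$ is arbitrarily close to $e_ke_k^\top$ once $\tau$ and then $T$ are large.

*Upper bound in (a).* Let $E_N=\sum_{k\le N}e_ke_k^\top$. The average of the first $N$ copies is arbitrarily close to $E_N/N$. At that matrix, $\nabla\mathcal L_k=(1/N-1)e_ke_k^\top$ for $k\le N$. One step with coefficient one on each of these tasks therefore reaches $E_N$, where $\bar{\mathcal L}=\frac12(1-N/K)$. Continuity of the losses and their gradients completes the proof of (a).

*(b)* Take $T\ge\tau$, so that $\eta\le1$. Consider the convex set
$$\mathcal B=\Big\{X:\ \tfrac3{4K}\le X_{kk}\le1,\quad|X_{kl}|\le\tfrac1{4K^2}\ \text{ for }k\ne l\Big\}.$$
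Its interior contains $I/K$, and hence contains the first centroid for large $\tau$ and $T$. By Gershgorin's theorem, matrices in $\mathcal B$ have spectrum in $(1/(2K),2)$, where $\sigma$ is the identity.

On $\mathcal B$, a step on task $k$ multiplies entry $(k,k)$ of $X-I$ by $1-\eta$. It multiplies the other entries of row and column $k$ by $1-\eta/2$ and fixes the rest. So every later point stays in $\mathcal B$. Each window multiplies the diagonal and off-diagonal entries of $X-I$ by
$$1-\frac{1-(1-\eta)^T}{K}\qquad\text{and}\qquad1-\frac{2\big(1-(1-\eta/2)^T\big)}{K},$$
respectively, and both factors lie in $[0,1)$. A gradient step on $\bar{\mathcal L}$ multiplies $X-I$ by $1-\eta/K$. □

**Reading.** The anchor has mean loss $\frac12(1-1/K)$, so no single trajectory ever improves on it. One average of $N$ copies has $N$ paths, and $R$ rounds of $N$ copies have $N^R$. The example does not depend on an exactly chosen start. The lower bound holds from every anchor with one positive eigenvalue, and by continuity (b) holds from all anchors sufficiently near $\theta$. The anchors satisfying both conditions form a set with nonempty interior.

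### A.1.5 Assumptions versus the implemented algorithm

We study the window map analyzed in Propositions 2–4 of the LOGIC paper, with exact gradients, plain gradient steps, and fixed weights and task heads. The implemented method also uses Adam and moves its encoder within a window, and neither feature is covered here. Competitors that precondition, or that reuse gradients from other points as momentum does, are outside the model. The results are worst-case separations and do not establish the cause of LOGIC's benchmark gains.
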